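\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,hyperref}

\title{On the Trade-off between Calibration Distance and Accuracy\\ in Sequential Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\caldist}{\mathsf{CalDist}}
\newcommand{\lowercaldist}{\mathsf{LowerCalDist}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\polylog}{\mathrm{polylog}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Qiao and Zheng (COLT 2024) showed that, on $T$ fair coins, a forecaster can lower its calibration distance from $\Theta(\sqrt T)$ to $\polylog(T)$ by misreporting the probabilities very slightly. We determine how far this extends to independent outcomes with arbitrary known probabilities. If the excess Brier score is limited to $R\in[1,\sqrt T]$, the optimal worst-case calibration distance is
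\[
  \min\left\{\sqrt{T/R},\ T/R^2\right\}
\]
up to polylogarithmic factors. In particular, the two errors cannot both be $o(T^{1/3})$, and the price of a polylogarithmic calibration distance is an excess Brier score of $\widetilde\Theta(\sqrt T)$.

The lower bound loses only a constant factor, and also holds for the smooth calibration error. To match it beyond the transition at $R=T^{1/3}$, we construct a forecaster that may predict polynomially many distinct values and yet ends within polylogarithmic distance of perfect calibration.
\end{abstract}

\section{Introduction}
Fix a vector of \emph{means} $\mu\in[0,1]^T$, and let $x_1,\ldots,x_T$ be independent bits with $\E[x_t]=\mu_t$. A forecaster knows $\mu$. At step $t$, it predicts $p_t\in[0,1]$ and then observes $x_t$. Following Qiao and Zheng~\cite{QZ24}, who adapted a definition of~\cite{BGHN23}, we measure its miscalibration by the \emph{calibration distance}
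\[
  \caldist(x,p)\coloneqq\min_{q\in\mathcal C(x)}\|p-q\|_1 .
\]
Here $\mathcal C(x)$ consists of the perfectly calibrated $q\in[0,1]^T$, namely those with $\sum_{t:q_t=\alpha}(x_t-\alpha)=0$ for every $\alpha$. We measure its inaccuracy by the excess Brier score, or \emph{regret},
\[
  \Reg\coloneqq\E\left[\sum_{t=1}^T(x_t-p_t)^2-\sum_{t=1}^T(x_t-\mu_t)^2\right]
  =\E\left[\sum_{t=1}^T(p_t-\mu_t)^2\right].
\]

The truthful forecaster $p_t=\mu_t$ has no regret, but its calibration distance on fair coins is of order $\sqrt T$. A striking result of~\cite{QZ24} is that a strategic forecaster can bring this down to $O(\log^{3/2}T)$. The improvement is almost free, since the regret of that forecaster is polylogarithmic as well.

Haghtalab, Qiao, Yang and Zhao~\cite{HQYZ24} extended the $O(\log^{3/2}T)$ bound to every $\mu$, but not the accuracy. Their forecaster uses $O(\log T)$ distinct values, so its regret is $\Omega(T/\log^2T)$ when the means are evenly spread. Such a forecaster is easily exposed by its Brier score. This leaves two questions.

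\begin{question}\label{q:both}
For every $\mu$, can the calibration distance and the regret be made polylogarithmic simultaneously?
\end{question}

\begin{question}\label{q:frontier}
What is the smallest calibration distance that can be guaranteed for every $\mu$, subject to $\Reg\le R$?
\end{question}

\subsection{Overview of Our Results}
Throughout, $T\ge2$, and $\tO$ and $\widetilde\Theta$ hide factors polylogarithmic in $T$.

\paragraph{A lower bound with two regimes.} The answer to Question~\ref{q:both} is negative by a polynomial margin.

\begin{theorem}\label{thm:lower}
For every $R\in[1,\sqrt T]$, there is $\mu\in[1/4,3/4]^T$ on which every (possibly randomized) forecaster with $\Reg\le R$ has
\[
  \E[\caldist(x,p)]=\Omega\left(\min\left\{\sqrt{T/R},\ T/R^2\right\}\right).
\]
The same bound holds for the smooth calibration error.
\end{theorem}

The first term is the smaller one when $R\le T^{1/3}$. Both regimes are captured by one symmetric condition: guaranteeing distance $D$ and regret $R$ requires $DR\cdot\max\{D,R\}=\Omega(T)$.

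\paragraph{Matching forecasters.} In the first regime, it suffices to perturb the truthful predictions.

\begin{theorem}\label{thm:small}
For every $\mu\in[0,1]^T$ and $R\in[1,T^{1/3}]$, there is a forecaster with $\Reg\le R$ and $\E[\caldist(x,p)]=O(\sqrt{T/R}\cdot\log^2T)$.
\end{theorem}

For larger $R$, the natural approach is to cut $[0,1]$ into $m$ equal intervals and run the forecaster of~\cite{HQYZ24} on each. This gives distance $\tO(m)$ and regret $\tO(m+T/m^2)$, which continues the same curve $\sqrt{T/R}$ all the way to $R=T$. One might therefore suspect that the second term in Theorem~\ref{thm:lower} is an artifact of the proof. In fact, it is tight.

\begin{theorem}\label{thm:large}
For every $\mu\in[0,1]^T$ and $R\in[T^{1/3},\sqrt T]$, there is a forecaster with $\Reg\le R$ and $\E[\caldist(x,p)]=\tO(T/R^2)$.
\end{theorem}

Together, the three theorems answer Question~\ref{q:frontier} up to polylogarithmic factors. At $R=\sqrt T$, they reduce the regret needed for a polylogarithmic calibration distance from nearly $T$ to $\sqrt T$, and show that the exponent $1/2$ is optimal.

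\paragraph{Penalizing inaccuracy.} An evaluator might try to discourage misreporting by adding a multiple of the Brier score to the calibration distance. Our results give the effect of each weight.

\begin{corollary}\label{cor:penalty}
For $\eta\in[T^{-1/2},T^{1/2}]$, the optimal value of $\E[\caldist(x,p)]+\eta\cdot\Reg$ on the worst-case $\mu$ is $\widetilde\Theta(T^{1/3}\min\{\eta^{1/3},\eta^{2/3}\})$.
\end{corollary}

\begin{proof}
Take $R=(T/\eta^2)^{1/3}$ if $\eta\ge1$, and $R=(T/\eta)^{1/3}$ otherwise. Then $\eta R=\min\{\sqrt{T/R},T/R^2\}$ is the claimed rate. Theorems~\ref{thm:small} and~\ref{thm:large} give the upper bound. On the instance of Theorem~\ref{thm:lower}, either $\Reg>R$ or the distance is $\Omega(\eta R)$.
\end{proof}

The truthful forecaster pays $\Omega(\sqrt T)$ on every $\mu\in[1/4,3/4]^T$. It thus remains polynomially suboptimal on all these instances, even when the Brier score has weight $T^{0.49}$.

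\subsection{Related Work}
\paragraph{Distance from calibration.} The main questions raised in~\cite{QZ24} have since been settled. The minimax rate against an adversary is $\Theta(\sqrt T)$: an elementary forecaster is given in~\cite{ACRS25}, and the lower bound is due to Ji and Gu~\cite{JG26}. The latter uses dependent outcomes, as any polynomial lower bound must when the distribution is known and the regret is unconstrained. Qiao~\cite{Qiao26} computed the calibration distance exactly in polynomial time. Wang and Yang~\cite{WY26} showed that its worst-case gap from the lower calibration distance is $\Theta(T^{1/3})$ in general, and $\Theta(k)$ for predictions with $k$ distinct values and unrestricted $T$.

\paragraph{Truthfulness.} Qiao and Valiant~\cite{QV21} described how a forecaster can cover up earlier errors by misreporting later. The work of~\cite{HQYZ24} quantified the resulting gains for many calibration measures and designed an approximately truthful one. Exact truthfulness is incompatible with completeness and soundness~\cite{GHHUW26}. These results concern how much can be gained by misreporting. We determine how much misreporting a given gain requires.

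\paragraph{Recalibration.} Trade-offs between the $L_1$ calibration error (ECE) and the regret against a sequence of hints were studied in~\cite{KE17,OKS24,HTY26}. The closest result to Theorem~\ref{thm:lower} is that of Hu, Tian and Yang~\cite{HTY26}, who proved that an ECE of order $T^{2/3}$ with a regret of order $T^{1/3}$ is optimal. Their instance, based on~\cite{CLNR26}, has independent outcomes with means on a grid. We use the same type of instance, and our Lemma~\ref{lem:must-move} splits the error into noise and deviation as they do. However, the ECE is only an upper bound on the calibration distance, and a loose one here: at regret $T^{1/3}$, the distance can be as low as $\tO(T^{1/3})$. We know of no earlier polynomial lower bound for Question~\ref{q:frontier}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} states the known results that we use. Section~\ref{sec:overview} explains the proofs informally, and Section~\ref{sec:discussion} lists open problems. Theorems~\ref{thm:lower}, \ref{thm:small} and~\ref{thm:large} are proved in Sections~\ref{sec:lower}, \ref{sec:small} and~\ref{sec:large}, respectively.

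\section{Preliminaries}\label{sec:prelim}
We write $\xi_t\coloneqq x_t-\mu_t$ for the \emph{noise} at step $t$. The \emph{bias} of a set of steps is the sum of $x_t-p_t$ over the set.

\paragraph{Smooth calibration error.} Let $\F$ be the set of $1$-Lipschitz functions $f:[0,1]\to[-1,1]$. The smooth calibration error~\cite{KF08} is $\smCE(x,p)\coloneqq\sup_{f\in\F}\sum_tf(p_t)(x_t-p_t)$.

The lower calibration distance is the fractional relaxation of $\caldist$. It satisfies $\frac12\smCE\le\lowercaldist\le2\,\smCE$ by~\cite[Theorem 7.3]{BGHN23}, and $0\le\caldist-\lowercaldist\le O(T^{1/3})$ by~\cite{WY26}. We only need the combination of these bounds.

\begin{lemma}[\cite{BGHN23,WY26}]\label{lem:compare}
For all $x\in\{0,1\}^T$ and $p\in[0,1]^T$,
\[
  \tfrac12\smCE(x,p)\le\caldist(x,p)\le2\,\smCE(x,p)+O(T^{1/3}).
\]
\end{lemma}

\paragraph{Tasks.} A \emph{task} is a subset of $[T]$. It has \emph{width} $W$ if its means lie in a subinterval of $[0,1]$ of length $W$. Forecasters for disjoint tasks can be run side by side. Their regrets add up, while $\smCE$ and $\caldist$ are subadditive. For $\caldist$, this is because interleaving perfectly calibrated sequences preserves perfect calibration.

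\paragraph{The basic forecaster.} By~\cite[Theorem B.1]{HQYZ24}, for any $n\ge2$ independent bits with known means, some forecaster has expected calibration distance $O(\log^{3/2}n)$. We call it the \emph{basic forecaster}.

\begin{lemma}\label{lem:basic}
On a task of size $n$ and width $W$, the basic forecaster has expected calibration distance $\tO(1)$ and regret at most $nW^2+\tO(1)$.
\end{lemma}

\begin{proof}
Let $a$ be a point of the interval containing the means, and take $f(v)=a-v$. Then
\[
  \E[\smCE]\ge\E\sum_t(a-p_t)(\mu_t-p_t)\ge\frac12\,\E\sum_t\left[(\mu_t-p_t)^2-W^2\right].
\]
Now apply $\smCE\le2\,\caldist$.
\end{proof}

The lemma also applies to a random task that is determined before its first step, because the future outcomes are independent of the past.

\section{Proof Overview}\label{sec:overview}
\subsection{The Lower Bound}
Suppose that the means take $m$ evenly spaced values, each on $n=T/m$ steps. Truthful prediction leaves a bias of about $\sqrt n$ at each value. There are three natural responses.
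\begin{itemize}
  \item \emph{Keep the bias.} A Lipschitz bump of height about $1/m$ detects it. Over all values, the distance is about $\sqrt n$ or more.
  \item \emph{Offset it nearby}, as in~\cite{QZ24}, by shifting the predictions by about $1/\sqrt n$. Each value then contributes $\widetilde\Theta(1)$ to both the distance and the regret, so both are about $m$.
  \item \emph{Borrow steps} from a neighboring value. Each borrowed step moves the bias by about $1/m$, at a regret of about $1/m^2$. The bias disappears, and the total regret is about $\sqrt n$.
\end{itemize}
We show that nothing does better: either both errors are $\Omega(m)$, or one of them is $\Omega(\sqrt n)$. One family of test functions shows that $\sum_t|p_t-\mu_t|$ must be large. A second test function charges the small deviations to the smooth calibration error, while the large deviations are charged to the regret. The two regimes come from two choices of $m$.

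\subsection{The Upper Bounds}
Theorem~\ref{thm:small} follows the second response. In each of $m$ intervals, we spread the noise of every step evenly over the later predictions, as in a Brownian bridge.

Theorem~\ref{thm:large} requires the third response to work for every $\mu$. Consider $R\approx\sqrt T$. We group the steps into about $T^{1/4}$ \emph{buckets} according to their means, and predict one value in each. There are three obstacles.

First, a bucket can only remove its bias by borrowing steps that come after its own. These must also have nearby means, or the regret is too high. We find such steps through a knockout tournament among the buckets, in which the bucket that finishes earlier loses and borrows from the winner.

Second, stopping when a bias crosses zero, as in~\cite{QZ24,HQYZ24}, leaves an error of order $1$ per bucket, which is too much. We instead give each bucket a rational value $v$ and a size that is a multiple of the denominator of $v$. All biases are then integers, and they can be removed in hindsight by cheap swaps between nearby buckets.

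Third, waiting for the right size makes a bucket overshoot its target. We reduce the overshoot by borrowing a \emph{fixed total number} of steps from two reserves with different means. Varying the split steers the bias and leaves the size unchanged. After logarithmically many rounds, few enough swaps are needed. A moving-knife argument supplies the reserves.

\section{Discussion and Open Problems}\label{sec:discussion}
\paragraph{Logarithmic factors.} We have not optimized the polylogarithmic factor in Theorem~\ref{thm:large}, and it is large. The exact order of the trade-off remains open, even at $R=T^{1/3}$.

\paragraph{Individual instances.} Our bounds are tight in the worst case over $\mu$, and none of them depends on the order of the steps. Is the trade-off for each $\mu$ determined, up to polylogarithmic factors, by the histogram of its entries?

\paragraph{Means that arrive online.} Theorem~\ref{thm:lower} still applies if $\mu_t$ is only revealed at step $t$, but both of our forecasters use the future means. What is the trade-off without this knowledge?

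\section{Proof of the Lower Bound}\label{sec:lower}
Fix an integer $1\le m\le T^{1/3}$. Let $n\coloneqq T/m$ and $h\coloneqq1/(8m)$, and note that $m\le\sqrt n$. For $i\in[m]$, let $a_i\coloneqq1/4+(4i-2)h$, so that the windows $[a_i-2h,a_i+2h]$ tile $[1/4,3/4]$. Partition $[T]$ arbitrarily into sets $B_1,\ldots,B_m$ of size at least $n/2$, and set $\mu_t=a_i$ for $t\in B_i$.

For a forecaster on this instance, write
\[
  d_t\coloneqq\mu_t-p_t,\qquad A\coloneqq\E\sum_t|d_t|,\qquad S\coloneqq\E[\smCE(x,p)].
\]

\begin{proposition}\label{prop:dichotomy}
Let $c=1/2500$. On the instance above, every forecaster satisfies
\[
  \min\{S,\Reg\}>cm\qquad\text{or}\qquad\max\{S,\Reg\}>c\sqrt{T/m}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\caldist\ge\frac12\smCE$, it is enough to bound $S$ from below. Let $m_0=\lfloor T^{1/3}\rfloor$.

If $R\le cm_0$, take $m=\lceil R/c\rceil\le m_0$. Then $\Reg\le cm\le c\sqrt{T/m}$, so Proposition~\ref{prop:dichotomy} forces $S>c\sqrt{T/m}=\Omega(\sqrt{T/R})$.

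If $cm_0<R\le c\sqrt T$, take $m=\min\{m_0,\lfloor c^2T/R^2\rfloor\}\ge1$. Then $\Reg\le c\sqrt{T/m}$, so either alternative gives $S>cm$. Since $c^2T/R^2<T/m_0^2\le8m_0$, we have $m=\Omega(T/R^2)$.

If $R>c\sqrt T$, the claimed bound is a constant. On fair coins, conditioning on everything before $x_T$ gives $S\ge\E|\sum_t(x_t-p_t)|\ge1/2$.
\end{proof}

The proposition follows by comparing a lower bound and an upper bound on $A$.

\begin{lemma}\label{lem:must-move}
$\sqrt n/48\le S+hA+\frac12\sqrt{m\cdot\Reg}$.
\end{lemma}

\begin{lemma}\label{lem:detected}
For every $s\in(0,h]$, we have $A\le sT+S/s+2\,\Reg/h$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
Suppose that both alternatives fail. If $\Reg\le cm$, then $A\le\sqrt{cmT}$ by the Cauchy--Schwarz inequality. Otherwise $S\le cm$, and we apply Lemma~\ref{lem:detected} with $s=\sqrt{c/n}\le\sqrt c/m\le h$. In both cases, $A\le2\sqrt{cmT}+2\,\Reg/h$, that is, $hA\le\frac14\sqrt{cn}+2\,\Reg$.

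Since $S,\Reg\le c\sqrt n$ and $m\le\sqrt n$, Lemma~\ref{lem:must-move} gives
\[
  \frac1{48}\le c+\left(\frac{\sqrt c}4+2c\right)+\frac{\sqrt c}2=0.0162,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:must-move}]
Let $\psi_i(v)\coloneqq\min\{h,(2h-|v-a_i|)_+\}$. These bumps live on different windows, so every signed sum $\sum_i\pm\psi_i$ belongs to $\F$. Consequently,
\[
  \smCE(x,p)\ge\sum_i\left|\sum_t\psi_i(p_t)(x_t-p_t)\right|
  \qquad\text{and}\qquad
  \sum_i|\psi_i(p_t)-\psi_i(\mu_t)|\le|d_t|.
\]
Since $\psi_i(\mu_t)$ is $h$ for $t\in B_i$ and $0$ otherwise,
\[
  \sum_t\psi_i(p_t)(x_t-p_t)
  =h\underbrace{\sum_{t\in B_i}\xi_t}_{Z_i}+\sum_t\psi_i(p_t)d_t
  +\underbrace{\sum_t(\psi_i(p_t)-\psi_i(\mu_t))\xi_t}_{Z'_i}.
\]

Consider the first term. Let $k=|B_i|$ and $\nu=a_i(1-a_i)\ge3/16$. Then $\E[Z_i^2]=k\nu$ and $\E[Z_i^4]=k\nu(1-3\nu)+3k(k-1)\nu^2\le3k^2\nu^2$. By H\"older's inequality,
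\[
  \E|Z_i|\ge\frac{(\E[Z_i^2])^{3/2}}{(\E[Z_i^4])^{1/2}}\ge\sqrt{k\nu/3}\ge\frac{\sqrt n}6 .
\]
Hence $h\sum_i\E|Z_i|\ge\sqrt n/48$.

Since $\sum_i\psi_i\le h$, the absolute values of the second terms sum to at most $hA$ in expectation. Finally, each $Z'_i$ is a sum of martingale differences, so
\[
  \sum_i\E[(Z'_i)^2]\le\frac14\,\E\sum_t\sum_i(\psi_i(p_t)-\psi_i(\mu_t))^2\le\frac{\Reg}4 .
\]
This gives $\sum_i\E|Z'_i|\le\frac12\sqrt{m\cdot\Reg}$, and the lemma follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detected}]
We use a truncated and periodic version of the test function $1/2-v$ from~\cite{QZ24}:
\[
  f(v)\coloneqq\sum_{i=1}^m\sgn(a_i-v)\cdot\min\{|a_i-v|,\ s,\ (2h-|a_i-v|)_+\}.
\]
It is $1$-Lipschitz with $|f|\le s$, so $S\ge\E\sum_tf(p_t)(x_t-p_t)=\E\sum_tf(p_t)d_t$.

If $|d_t|\le h$, then $f(p_t)d_t=\min\{d_t^2,s|d_t|\}\ge s|d_t|-s^2$. If $|d_t|>h$, then $f(p_t)d_t\ge-s|d_t|\ge s|d_t|-2sd_t^2/h$. Thus, at every step,
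\[
  s|d_t|\le s^2+f(p_t)d_t+2sd_t^2/h .
\]
Sum over $t$, take expectations, and divide by $s$.
\end{proof}

\section{Proof of the Upper Bound for Small Regret}\label{sec:small}
\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\Lambda\coloneqq1+\ln T$ and $m\coloneqq\max\{1,\lfloor R/\Lambda\rfloor\}$. Partition $[0,1]$ into $m$ intervals of length $1/m$. The steps whose means lie in the same interval form a task. Fix an interval $I$ with a nonempty task, and renumber its steps as $1,\ldots,n$. We predict $p_j=\mu_j+\eps_j$, and write $\beta$ for the final bias of the task.

\paragraph{The outer intervals.} If $I$ is the first or the last interval, set $\eps_j=0$. Each outcome has variance at most $1/m$, so $\E|\beta|\le\sqrt{T/m}$.

\paragraph{The inner intervals.} Otherwise, let $a\in[1/m,1/2]$ be the distance from $I$ to $\{0,1\}$. Each outcome has variance at most $a+1/m\le2a$. Define
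\[
  Y_j\coloneqq\sum_{k<j}\frac{\xi_k}{n-k},
\]
and let $\eps_j$ be the projection of $Y_j$ onto $[-a,a]$. This ensures $p_j\in[0,1]$. Exchanging the order of summation gives
\[
  \sum_{j=1}^nY_j=\sum_{k<n}\xi_k
  \qquad\text{and}\qquad
  \sum_{j=1}^n\E[Y_j^2]=\sum_{k<n}\frac{\E[\xi_k^2]}{n-k}\le2a\Lambda .
\]
The second identity bounds the regret of the task by $\Lambda$. There are at most $R/\Lambda$ inner intervals, so $\Reg\le R$.

The first identity gives $\beta=\xi_n+\sum_j(Y_j-\eps_j)$. Since $|Y_j-\eps_j|=(|Y_j|-a)_+\le Y_j^2/(4a)$, we obtain $\E|\beta|\le1+\Lambda/2$.

\paragraph{The smooth calibration error of a task.} Fix $v\in I$, and let $\chi_j(\theta)\coloneqq\mathbf 1[\theta<p_j]-\mathbf 1[\theta<v]$. For $f\in\F$, we have $f(p_j)-f(v)=\int_0^1f'(\theta)\chi_j(\theta)\,\mathrm d\theta$. As $x_j-p_j=\xi_j-\eps_j$, the task satisfies
\[
  \smCE\le|\beta|+\sum_j\left(\frac1m+|\eps_j|\right)|\eps_j|
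  +\int_0^1\Big|\sum_j\chi_j(\theta)\xi_j\Big|\,\mathrm d\theta .
\]
The middle term has expectation at most $\sqrt{n\Lambda}/m+\Lambda$.

In the last term, $\chi_j(\theta)$ is determined before $x_j$. The integrand therefore has expectation at most $(\E\sum_j\chi_j(\theta)^2)^{1/2}\le\sqrt n$. If $\theta$ is at distance $u>0$ from $I$, then $\chi_j(\theta)\ne0$ requires $|\eps_j|\ge u$, which gives the further bound $\sqrt\Lambda/u$. So the expected integral is at most
\[
  \frac{\sqrt n}m+2\int_0^1\min\{\sqrt n,\sqrt\Lambda/u\}\,\mathrm du\le\frac{\sqrt n}m+2+\sqrt\Lambda\ln n .
\]

\paragraph{Summing over the tasks.} The square roots of the task sizes sum to at most $\sqrt{mT}$. Hence $\E[\smCE(x,p)]=O(\sqrt{T\Lambda/m}+m\Lambda^{3/2})$. Since $m\le T^{1/3}\le\sqrt{T/m}$ and $m\ge R/(2\Lambda)$, Lemma~\ref{lem:compare} gives
\[
  \E[\caldist(x,p)]=O(\sqrt{T/m}\cdot\Lambda^{3/2})=O(\sqrt{T/R}\cdot\Lambda^2).\qedhere
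\]
\end{proof}

\section{Proof of the Upper Bound for Large Regret}\label{sec:large}
The main step is to replace the term $nW^2$ in Lemma~\ref{lem:basic} by its square root.

\begin{lemma}\label{lem:main}
Every task of size $N$ and width $W>0$ has a forecaster with expected calibration distance $\tO(1)$ and regret $\tO(1+W\sqrt N)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
For an integer $m\le T^{1/3}$, split $[T]$ into $m$ tasks of width $1/m$ and apply Lemma~\ref{lem:main} to each. By the Cauchy--Schwarz inequality and $m\le\sqrt{T/m}$, the expected distance is at most $\Gamma m$ and the regret is at most $\Gamma\sqrt{T/m}$, for some $1\le\Gamma=\tO(1)$.

Now let $m=\lceil\Gamma^2T/R^2\rceil$. If $m\le T^{1/3}$, this forecaster proves the theorem. Otherwise $T^{1/3}=\tO(T/R^2)$, and we use Theorem~\ref{thm:small} with regret budget $T^{1/3}$.
\end{proof}

\subsection{Reduction to Blocks}
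Let $\ell\coloneqq\lceil\log_2T\rceil$. We assume $\ell\ge100$, since otherwise $T$ is bounded and Lemma~\ref{lem:main} is trivial. Fix a task of size $N\ge1$ whose means lie in an interval $I$ of length $W$. Set
\[
  U\coloneqq\ell^3\sqrt N,\qquad J\coloneqq4\ell+1,
\]
and let $K$ be the power of two in $[\ell^2,2\ell^2)$. Let $w$ be the number of the form $2^kW$, with $k\in\mathbb Z$, that satisfies
\begin{equation}\label{eq:w}
  40UW/N\le w^2<160UW/N .
\end{equation}

Call a subtask \emph{cheap} if its size times its squared width is $O(\ell^5UW)$. By Lemma~\ref{lem:basic}, the basic forecaster has regret $\tO(1+W\sqrt N)$ on a cheap task. If $W\le Kw$, the whole task is cheap by~\eqref{eq:w}. So suppose that $W>Kw$. Then~\eqref{eq:w} gives
\begin{equation}\label{eq:scales}
  1/w\le W/w^2\le\sqrt N .
\end{equation}
A \emph{cell} is a dyadic subinterval of $I$, with endpoints assigned so that the cells of each length partition $I$. A \emph{bin} is a cell of length $w$.

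\begin{definition}[Block]
A block at scale $\gamma\ge Kw$ is a tuple $(Q_0,Q_1,\ldots,Q_J)$ of sets of steps such that:
\begin{itemize}
  \item For $j<j'$, all steps of $Q_j$ precede all steps of $Q_{j'}$.
  \item The means of $Q_j$ lie in a cell $C_j$ of length $\gamma$, and these cells have pairwise distances at least $\gamma$.
  \item Each of the \emph{reserves} $Q_1,\ldots,Q_J$ has size $M_\gamma\coloneqq\lceil\ell^4U/\gamma\rceil$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:decompose}
The task can be partitioned into $O(\ell^2)$ blocks and $O(\ell^2)$ cheap tasks, such that the cells $C_0$ of different blocks are disjoint.
\end{lemma}

\begin{lemma}\label{lem:block}
For every block, there is a deterministic set of \emph{postponed} steps in $Q_0$, with at most $20U/w$ steps per bin, such that the rest of the block has a forecaster with expected calibration distance $\tO(1)$ and regret $\tO(1+W\sqrt N)$.
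\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Decompose the task by Lemma~\ref{lem:decompose}. Use Lemma~\ref{lem:block} on the blocks, and the basic forecaster on the cheap tasks. There are $W/w$ bins, so by~\eqref{eq:w} at most $20UW/w^2\le N/2$ steps are postponed. They form a deterministic task of width $W$, on which we recurse with new parameters. The recursion has depth at most $\ell+1$, and all the resulting forecasters run side by side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decompose}]
We maintain a set of active cells of a common length $\gamma$. Each holds the unassigned steps whose means lie in it. Initially, only $I$ is active. We repeatedly apply the first rule below whose condition holds.
\begin{enumerate}
  \item If an active cell holds at most $JM_\gamma$ steps, output them as a task and deactivate the cell. This task is cheap, since $JM_\gamma\gamma^2=O(\ell^5U\gamma)$.
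  \item If more than $2J$ cells are active, extract a block as described below.
  \item If $\gamma>Kw$, replace each active cell by its two halves.
  \item If $\gamma=Kw$, output the steps of each active cell as a task, and stop. These tasks are cheap by~\eqref{eq:w}.
\end{enumerate}

Rule 2 uses a moving-knife argument~\cite{DS61}. Number the cells of length $\gamma$ from left to right, and take $J+1$ active cells whose numbers have the same parity. Their pairwise distances are at least $\gamma$. In each of them, cut the steps in time order into pieces $0,1,\ldots,J$, where pieces $1,\ldots,J$ have size $M_\gamma$. For $j=0,\ldots,J$, let $C_j$ be the cell, among those not yet chosen, whose $j$-th piece ends first. Let $Q_j$ be that piece, and remove it from $C_j$. Then $Q_j$ ends before the $j$-th piece of $C_{j+1}$ ends, and hence before $Q_{j+1}$ begins. So $(Q_0,\ldots,Q_J)$ is a block.

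The cell $C_0$ is left with $JM_\gamma$ steps, and is deactivated by Rule 1 before any other rule is applied. This proves the disjointness claim. By~\eqref{eq:scales}, there are at most $\ell$ values of $\gamma$, and each begins with at most $4J$ active cells. Each cell accounts for at most one cheap task and, as $C_0$, for at most one block.
\end{proof}

\subsection{Calibration via Swaps}
A \emph{bucket} is a set of steps that receive a common prediction, called its value. The next lemma bounds the calibration distance with no additive loss per bucket.

\begin{lemma}\label{lem:swaps}
Suppose that a set of steps is partitioned into buckets with values $v_i\in[0,1]$, and that their biases $\beta_i$ are integers that sum to zero. Take any rooted tree on the buckets, with parent map $\pi$, and let $s_i$ be the total bias of the subtree of $i$. Then the calibration distance of these steps is at most
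\[
  2\sum_{i\text{ non-root}}|s_i|\cdot|v_i-v_{\pi(i)}| .
\]
\end{lemma}

\begin{proof}
Send $s_i$ units of flow from each non-root $i$ to its parent, in the reverse direction if $s_i<0$. This integral flow has net outflow $\beta_i$ at every $i$. It decomposes into unit paths from buckets of positive bias to buckets of negative bias, and $|s_i|$ of these paths use the edge above $i$.

For each path, pick a step with outcome $1$ in its first bucket and a step with outcome $0$ in its last bucket, and swap their predictions. No step has to be picked twice: since $v_i\in[0,1]$, bucket $i$ has at least $\beta_i$ ones and at least $-\beta_i$ zeros. The swaps preserve the bucket sizes and bring every bias to zero, so the result is perfectly calibrated. By the triangle inequality, each swap costs at most twice the sum of $|v_i-v_{\pi(i)}|$ along its path.
\end{proof}

\subsection{The Forecaster for a Block}
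Fix a block at scale $\gamma$. We first make a plan that depends only on $\mu$.

\paragraph{The tournaments.} For a bin $i$ inside $C_0$, let $G_i$ consist of the steps of $Q_0$ whose means lie in $i$. If $|G_i|<20U/w$, postpone all of $G_i$. Otherwise, call $i$ \emph{heavy}.

Let $L\coloneqq\lceil U/(\ell w)\rceil$. For a heavy bin, cut $G_i$ in time order into \emph{chunks} $G_{i,0},G_{i,1},\ldots,G_{i,\ell}$, where all chunks except $G_{i,0}$ have size $L$. These last $\ell$ chunks contain $\ell L\le2U/w$ steps in total, so $n_i\coloneqq|G_{i,0}|\ge18U/w$.

Number the bins from left to right, and divide the heavy ones into at most $K$ \emph{classes} by their numbers modulo $K$. Each class plays a tournament with $\log_2(\gamma/w)\le\ell$ levels. At level $h$, two surviving bins meet if they lie in the same cell of length $2^hw$. Inductively, such a cell contains at most two survivors. The bin whose $h$-th chunk starts earlier is eliminated. If $i$ is eliminated by $i'$ at level $h$, we set
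\[
  h_i\coloneqq h,\qquad\pi(i)\coloneqq i',\qquad
  O_i\coloneqq G_{i,0}\cup\cdots\cup G_{i,h-1},\qquad H_i\coloneqq G_{i',h},
\]
and postpone $G_i\setminus O_i$. Let $\Delta_i\le\gamma$ be the distance between the centers of $i$ and $i'$.

The last survivor of a class is its \emph{root}. For a root $i$, let $O_i\coloneqq G_i$, and let $\Delta_i\in[\gamma,W]$ be the distance between $C_0$ and $C_J$. Let $H_i$ be a set of $\lceil34U/\gamma\rceil$ steps of $Q_J$. We choose these sets to be disjoint for different roots, which is possible as $K\lceil34U/\gamma\rceil\le M_\gamma$.

We call $O_i$ the \emph{own steps} of $i$, and $H_i$ its \emph{helper steps}. By construction, all of $O_i$ precedes all of $H_i$, and the sets $H_i$ are pairwise disjoint. For a non-root $i$, we have $H_i\subseteq O_{\pi(i)}\setminus G_{\pi(i),0}$. Every bin has at most $\ell$ children, all eliminated at lower levels than the bin itself. The matches of a class at one level take place in disjoint subintervals of $C_0$. Therefore,
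\begin{equation}\label{eq:tree}
  \Delta_i\ge Kw\ \text{ for all }i,\qquad
  \sum_{i\text{ non-root}}\Delta_i\le\ell\gamma\ \text{ within each class}.
\end{equation}

\paragraph{The values.} Each heavy bin $i$ gets a bucket, also denoted by $i$. Let $\bar\mu_i$ be the average mean over $G_{i,0}$. Let $\sigma_i=1$ if the means of $H_i$ lie above bin $i$, and $\sigma_i=-1$ otherwise. Set $b_i\coloneqq\lceil n_i/U\rceil$, and choose the value $v_i$ to be a multiple of $1/b_i$ with
\begin{equation}\label{eq:value}
  9U\le\sigma_in_i(v_i-\bar\mu_i)\le10U .
\end{equation}
Thus $v_i$ is obtained by moving $\bar\mu_i$ by less than $w$ towards the means of $H_i$. In particular, $v_i\in I$, and
\begin{equation}\label{eq:drift}
  |\mu_t-v_i|\le2w\ \text{ for }t\in O_i,\qquad
  \Delta_i/2\le\sigma_i(\mu_t-v_i)\le3\Delta_i\ \text{ for }t\in H_i .
\end{equation}
For a non-root $i$, both $v_i$ and the means of $H_i$ lie in $C_0$, so they also differ by at most $\gamma$. Note that $\sum_ib_i\le2N/U\le\sqrt N$.

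\paragraph{The correction rounds.} A non-root bucket $i$ takes part in rounds $j=1,\ldots,\ell+h_i$. Round $j$ uses the reserves $Q_{2j-1}$ and $Q_{2j}$. Define
\[
  r_{i,j}\coloneqq\left\lceil\max\{\ell^5/\gamma^2,\ 2^{2-j}b_i\}\right\rceil,\qquad
  \lambda_i\coloneqq\sum_{j=1}^{\ell+h_i}2r_{i,j}\le\frac{8\ell^6}{\gamma^2}+8b_i .
\]
In the last round of a bucket, $r_{i,j}$ equals $r\coloneqq\lceil\ell^5/\gamma^2\rceil$. There are at most $\gamma/w$ buckets, and $\gamma\ge\ell^2w$. So~\eqref{eq:scales} gives
\begin{equation}\label{eq:lambda}
  W\lambda_i\le8\ell^2\sqrt N+8\sqrt N\le U,\qquad
  \sum_i\lambda_i\le\frac{8\ell^6}{\gamma w}+8\sqrt N\le M_\gamma .
\end{equation}
By the second bound, we can allot $2r_{i,j}$ steps of $Q_{2j-1}$ and $2r_{i,j}$ steps of $Q_{2j}$ to bucket $i$, disjointly for different buckets.

For $u\in\{0,\ldots,2r_{i,j}\}$, \emph{option $u$} consists of the first $u$ allotted steps in $Q_{2j-1}$ and the first $2r_{i,j}-u$ allotted steps in $Q_{2j}$. Let $g_{i,j}(u)$ be the sum of $\mu_t-v_i$ over these steps. The cells of the two reserves are at least $\gamma$ apart, so $g_{i,j}$ is monotone, with increments between $\gamma$ and $1$ in absolute value. Hence
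\begin{equation}\label{eq:control}
  \min_u\left|y+g_{i,j}(u)-g_{i,j}(r_{i,j})\right|\le1\qquad\text{whenever }|y|\le\gamma r_{i,j}.
\end{equation}
Finally, let $z_{i,j}\coloneqq\sum_{j<j'\le\ell+h_i}g_{i,j'}(r_{i,j'})$. This is the expected bias that the rounds after $j$ would add if they used their middle options. By~\eqref{eq:lambda}, $|z_{i,0}|\le W\lambda_i\le U$.

\paragraph{The online rules.} The forecaster assigns steps to buckets as follows, and predicts $v_i$ on the steps of bucket $i$.
\begin{enumerate}
  \item Bucket $i$ receives all steps of $O_i$ that are not taken by its children under Rule 2.
  \item A non-root bucket $i$ then takes the steps of $H_i$ in order. It stops as soon as its current size plus $\lambda_i$ is divisible by $b_i$ and its current bias $\beta$ satisfies $\sigma_i(\beta+z_{i,0})\ge0$.
  \item Just before $Q_{2j-1}$ begins, each bucket $i$ that takes part in round $j$ computes $y\coloneqq\beta+z_{i,j-1}$ from its current bias $\beta$. If this is its last round, it adds to $y$ the biases of all its proper descendants, which are final by then. It takes the option $u$ that attains the minimum in~\eqref{eq:control}.
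  \item A root $i$ takes the steps of $H_i$ in order. It stops as soon as $\sigma_i$ times the total bias of its class is nonnegative.
\end{enumerate}
In Rules 2 and 4, a bucket also stops if its helper steps run out.

The reserve steps that go to no bucket are handled by the basic forecaster. We make one task from the unused steps of each of $Q_1,\ldots,Q_{J-1}$. We make one more from the unused suffix of $H_i$ for each root $i$, and one from the rest of $Q_J$. Each of these $O(\ell^2)$ tasks is determined before its first step. Each has size at most $M_\gamma$ and width $\gamma$, and is therefore cheap.

\subsection{Analysis of the Forecaster}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
The bound on the postponed steps holds by construction, and Lemma~\ref{lem:basic} covers the unused reserve steps. It remains to analyze the buckets.

\paragraph{Concentration.} Let $\mathcal E$ be the event that, for every bucket and every run of $k$ consecutive steps of that bucket, the noise over the run sums to at most $\ell\sqrt k$ in absolute value. Whether step $t$ joins a bucket is decided before $x_t$ is seen. We may thus apply Azuma's inequality to each choice of a bucket, a starting position within it, and a length $k$. This gives $\Pr[\mathcal E]\ge1-2T^3e^{-\ell^2/2}\ge1-1/T$.

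The calibration distance and $\sum_t(p_t-\mu_t)^2$ never exceed $T$, so the failure of $\mathcal E$ adds at most $1$ to each expectation. From now on we assume $\mathcal E$. In particular, the noise of every run is at most $\ell\sqrt N\le U$ in absolute value.

\paragraph{The bias after the own steps.} Let $\beta$ be the bias of bucket $i$ at the end of $O_i$. The sum of $\mu_t-v_i$ over $G_{i,0}$ is given by~\eqref{eq:value}. The bucket has received at most $2U/w$ other steps, each with $|\mu_t-v_i|\le2w$. Adding the noise, we get
\begin{equation}\label{eq:start}
  -15U\le\sigma_i\beta\le-4U,
\end{equation}
however many steps the children of $i$ have taken.

\paragraph{Rule 2.} Let $i$ be a non-root. By~\eqref{eq:start}, the quantity $\sigma_i(\beta+z_{i,0})$ lies in $[-16U,-3U]$ when $H_i$ begins. After $k$ helper steps, it is at least $k\Delta_i/2-17U$ by~\eqref{eq:drift}. The stopping condition is therefore met within
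\begin{equation}\label{eq:usage}
  34U/\Delta_i+b_i
\end{equation}
steps. This is at most $34U/(\ell^2w)+\sqrt N\le L$, so the helper steps do not run out.

The same quantity was negative at most $b_i$ steps before the stop: either at the previous moment when the divisibility condition held, or at the start of $H_i$. So at the stop,
\begin{equation}\label{eq:overshoot}
  |\beta+z_{i,0}|\le\gamma b_i+\ell\sqrt{b_i}.
\end{equation}
The bucket later receives exactly $\lambda_i$ more steps. Its final size is thus a multiple of $b_i$, and \emph{its final bias is an integer}.

\paragraph{Rule 3.} Let $s_i$ be the final total bias of the subtree of $i$. We claim that every bucket $i$ has $|y|\le\gamma r_{i,j}$ in each of its rounds $j$.

First consider a round in which this holds, and let $u$ be the chosen option. By~\eqref{eq:control} and $\mathcal E$,
\begin{equation}\label{eq:round}
  \left|y+g_{i,j}(u)-g_{i,j}(r_{i,j})+(\text{noise of the round})\right|
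  \le1+\ell\sqrt{2r_{i,j}}\le2\ell\sqrt{r_{i,j}} .
\end{equation}
In the last round of $i$, the expression inside the absolute value equals $s_i$. In an earlier round, it equals the new bias of $i$ plus $z_{i,j}$.

We now prove the claim by induction on $j$, for all buckets at once. We use that $\gamma\sqrt{r_{i,j}}\ge\ell^{5/2}\ge5\ell^2$. For $j=1$, the claim follows from~\eqref{eq:overshoot} and $r_{i,1}\ge2b_i$. For $j>1$, apply~\eqref{eq:round} to round $j-1$ of bucket $i$, noting that $r_{i,j-1}\le2r_{i,j}$. If $j$ is the last round of $i$, apply it also to the last round of each child, which comes before round $j$. There are at most $\ell$ children, so
\[
  |y|\le2\ell\sqrt{2r_{i,j}}+\ell\cdot2\ell\sqrt r\le5\ell^2\sqrt{r_{i,j}}\le\gamma r_{i,j}.
\]
This proves the claim. In particular, every non-root $i$ has
\begin{equation}\label{eq:subtree}
  |s_i|\le2\ell\sqrt r\le\ell^4/\gamma .
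\end{equation}

\paragraph{Rule 4.} Let $i$ be a root. When $H_i$ begins, the other buckets of its class are final. By~\eqref{eq:subtree} and~\eqref{eq:scales}, their total bias is at most $\ell^5/\gamma\le\ell^3/w\le U$ in absolute value. By~\eqref{eq:start}, $\sigma_i$ times the total bias of the class lies in $[-16U,-3U]$. As under Rule 2, it becomes nonnegative within $\lceil34U/\Delta_i\rceil\le|H_i|$ steps. Hence the bound~\eqref{eq:usage} also holds for roots, and the final total bias $\beta^*$ of the class satisfies $0\le\sigma_i\beta^*\le1$.

\paragraph{The calibration distance.} Fix a class. In hindsight, shift the value of its root by $\beta^*$ divided by the size of the root bucket. This costs at most $1$ in $L_1$ distance. The value moves by at most $w$, towards the means of the root's helper steps, so it stays in $[0,1]$. The biases in the class now sum to zero. The non-root biases are integers, so the bias of the root is an integer as well.

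For every non-root $i$, we now have $|v_i-v_{\pi(i)}|\le\Delta_i+4w\le2\Delta_i$. By Lemma~\ref{lem:swaps}, \eqref{eq:tree} and~\eqref{eq:subtree}, the calibration distance of the class is at most
\[
  1+2\cdot\frac{\ell^4}\gamma\cdot2\ell\gamma=O(\ell^5).
\]
Summing over the at most $K$ classes gives $\tO(1)$.

\paragraph{The regret.} We bound $\sum_t(p_t-\mu_t)^2$ separately for each kind of step. By~\eqref{eq:drift} and~\eqref{eq:w}, the steps received under Rule 1 contribute at most $4Nw^2=O(UW)$. By~\eqref{eq:drift}, \eqref{eq:usage} and~\eqref{eq:tree}, those taken under Rules 2 and 4 contribute at most
\[
  \sum_i\left(\frac{34U}{\Delta_i}+b_i\right)\cdot9\Delta_i^2\le306\,UK(\ell+1)W+9W^2\sqrt N .
\]
By~\eqref{eq:lambda} and~\eqref{eq:scales}, those taken under Rule 3 contribute at most
\[
  W^2\sum_i\lambda_i\le8\ell^6\,\frac{W^2}{w^2}+8W^2\sqrt N\le16\ell^6\,W\sqrt N .
\]
All three contributions are $\tO(W\sqrt N)$, which proves the lemma.
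\end{proof}

\end{document}
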